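\documentclass[11pt]{article}
\usepackage{fullpage,algorithmic,algorithm,amsmath,amssymb,amsthm,enumitem,hyperref}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\x}{\vec{x}}\newcommand{\w}{\vec{w}}\newcommand{\z}{\vec{z}}
\newcommand{\vb}{\vec{b}}\newcommand{\vc}{\vec{c}}\newcommand{\vu}{\vec{u}}
\newcommand{\vv}{\vec{v}}\newcommand{\ve}{\vec{e}}
\newcommand{\vt}{\boldsymbol{\theta}}\newcommand{\vp}{\boldsymbol{\phi}}
\newcommand{\vo}{\boldsymbol{\omega}}
\newcommand{\E}{\mathbb{E}}\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\nm}[1]{\left\|#1\right\|}
\newcommand{\nd}[1]{\left\|#1\right\|_{\mathcal{D}}}
\newcommand{\half}{\nm{\E[\x^2]}_{\frac12}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\clip}{clip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
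\setlist[enumerate]{label=(\alph*),itemsep=1pt}

\title{Attribute Efficient Linear Regression at the Effective Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study ridge regression when the learner may read only $k+1$ of the $d$ attributes of each training example. Existing data-dependent bounds use the second moments of individual attributes, and gain nothing from correlations between them. We determine the minimax sample complexity in terms of the spectrum of $\E[\x\x^T]$. Let $\tau_j$ be the sum of the eigenvalues after the $j$-th, and let $d_\eps=\min_j(j+\tau_j/\eps)$ be the effective dimension. Then the number of examples needed for excess risk $\eps$ is
\[
\frac{d}{k\eps}+\frac{d_\eps}{\eps}+\frac{d_\eps\,\tau_k}{k\eps^2},
\]
up to polylogarithmic factors in the bound and in the index of $\tau_k$. The upper bound holds for every bounded distribution, and is attained by one algorithm that needs no prior knowledge. The lower bound holds for every sequence of tail sums and every learner. In particular, for data in an unknown subspace of dimension $r$, two attributes per example and $\tilde O(d/\eps+r/\eps^2)$ examples suffice, in place of $O(d/\eps^2)$. With the best choice of $k$, the total number of attributes needed is $\tilde\Theta((d+d_\eps^2)/\eps)$. Our learner is improper, and we prove that this is necessary.
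\end{abstract}

\section{Introduction}
In many regression problems the expensive part of the training set is the attributes. A medical study, for instance, may have hundreds of candidate tests and be able to run only a few on each volunteer. Such tests are rarely unrelated. They tend to reflect a small number of underlying conditions, so the data lie near a subspace of low dimension. One would like to pay for this dimension rather than for the number of tests. The difficulty is that the subspace is unknown, and a few attributes do not locate an example inside it.

We work in the local budget setting of Cesa-Bianchi, Shalev-Shwartz and Shamir \cite{css}. For each example $(\x,y)$, the learner sees $y$ and $k+1$ attributes of its choice. It competes, in squared loss, with the best linear predictor of bounded 2-norm. Hazan and Koren \cite{hk} showed that $O(d/(k\eps^2))$ examples suffice for excess risk $\eps$.

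Kukliansky and Shamir \cite{ks} showed that the geometry of the data can improve on this. By sampling attributes according to their second moments, they replaced $d$ with $\half=(\sum_i\sqrt{\E[x_i^2]})^2$. Their aim was to use fewer attributes than full-information algorithms, and they asked for data-dependent lower bounds. Their quantity sees only the diagonal of $\Sigma=\E[\x\x^T]$. If $\E[x_i^2]=1/d$ for all $i$, as happens after standardization, it equals $d$ even when $\Sigma$ has rank one.

In this paper we show that the learner can exploit the whole spectrum of $\Sigma$ without knowing anything about it, and we determine how much can be gained. Table~\ref{tbl} compares the bounds.

\begin{table}[h]
\centering\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}\hline
 & Number of Examples & Prior Knowledge\\\hline
Uniform sampling \cite{hk} & $d/(k\eps^2)$ & none\\\hline
Moment-based sampling \cite{ks} & $\big(\half+k\big)/(k\eps^2)$ & all $\E[x_i^2]$\\\hline
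New upper and lower bounds & $d/(k\eps)+d_\eps/\eps+d_\eps\tau_k/(k\eps^2)$ & none\\\hline
\end{tabular}
\caption{Sample complexity when $\nm{\x}_2\le1$, $|y|\le 1$ and the competitor has norm at most $1$. The last row omits polylogarithmic factors, including those in the index of $\tau_k$.}
\label{tbl}
\end{table}

The result has three consequences. First, the ambient dimension leaves the $1/\eps^2$ term, even with two attributes per example. This requires no incoherence, eigenvalue gap, moment condition or well-specified model.

Second, examples and attributes are not interchangeable. If the eigenvalues decay as $j^{-a}$ with $a>1$, the last term is of order $k^{-a}\eps^{-2-1/a}$. Raising the budget therefore saves more than a proportional number of examples.

Third, the total number of attributes is smallest when $k$ is about $d_\eps$, and it is then $\tilde\Theta((d+d_\eps^2)/\eps)$. Every full-information algorithm needs $\tilde\Omega(d\,d_\eps/\eps)$ attributes over the same class of distributions. Limited observation thus saves a factor of $\tilde\Omega(\min\{d_\eps,d/d_\eps\})$.

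Section~\ref{sec:pre} gives the background. Section~\ref{sec:upper} presents the algorithm and its analysis, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:summary} lists open questions. The lemmas are proved in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
Vectors are bold, $\ve_i$ is the $i$-th standard basis vector, and $\nm{\cdot}$ is the Euclidean or operator norm. We write $\nm{\vu}_H^2=\vu^TH\vu$, $\nd{f}^2=\E[f(\x)^2]$ and $\clip(t,c)=\max\{\min\{t,c\},-c\}$. Throughout, $1\le k<d$, $0<\eps\le\frac12$ and
\[
\ell=\lceil C_0\log(2d/\eps)\rceil,
\]
where $C_0$ is a sufficiently large absolute constant. We write $a\lesssim b$ if $a\le\ell^{c}b$ for an absolute constant $c$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ also hide powers of $\ell$.

\subsection{Linear Regression}
Examples are drawn i.i.d.\ from a distribution $\mathcal D$ with $\nm{\x}\le1$ and $|y|\le1$. The risk of a function $f$ is $L(f)=\frac12\E(f(\x)-y)^2$, and $L(\w)$ denotes the risk of $\ip{\w}{\x}$. Let $\w^*$ minimize $L$ over the unit ball. The case $\nm{\w^*},|y|\le B$ follows by dividing $y$ by $B$ and $\eps$ by $B^2$.

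The learner processes $m$ examples in turn, and reads the label and at most $k+1$ attributes of each. Every choice may depend on all it has seen, including earlier attributes of the same example. It \emph{succeeds} if its output $f$ satisfies $L(f)\le L(\w^*)+\eps$ with probability at least $3/4$. It is \emph{proper} if it always outputs a linear predictor of norm at most $1$.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma=\E[\x\x^T]$. For integers $j\ge0$ and for $\mu>0$, define
\[
\tau_j=\sum_{i>j}\lambda_i,\qquad
d_\mu=\sum_i\min\{1,\lambda_i/\mu\}=\min_{j\ge0}\,(j+\tau_j/\mu),\qquad
M_\mu=\Sigma(\Sigma+\mu I)^{-1}.
\]
The entries $M_\mu[i,i]$ are the \emph{ridge leverage scores} of the attributes. We have $\tr M_\mu\le d_\mu\le\min\{d,1/\mu\}$, and for $\mu'\le\mu$,
\begin{equation}\label{eq:mono}
M_\mu\preceq M_{\mu'},\qquad \mu'M_{\mu'}\preceq\mu M_\mu\preceq\Sigma .
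\end{equation}
Our bounds are stated in terms of
\[
N(j)=\frac{d}{k\eps}+\frac{d_\eps}{\eps}+\frac{d_\eps\,\tau_j}{k\eps^2}.
\]

\subsection{Related Work}
Learning from a few chosen attributes goes back to Ben-David and Dichterman \cite{bd}. The closest works to ours are \cite{css,hk,ks}. A lower bound of order $d/(k\eps)$, for attributes bounded in the infinity norm, appears in \cite{css}. The lower bound $\Omega(d/(k\eps^2))$ of \cite{hk} concerns proper learners, so it does not conflict with our result. One attribute per example does not allow arbitrary accuracy \cite{bhk}. Fast rates are known for sparse predictors under a restricted eigenvalue condition \cite{ms}.

Low-rank structure has been used when entries are missing at random, in regression \cite{asss,abds} and in linear bandits \cite{dgj}. There the learner does not choose the attributes, and the guarantees rest on a latent model or on conditioning or incoherence assumptions.

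We borrow several tools. It is known that $\tilde O(d_\eps)$ features sampled by ridge leverage scores approximate all predictors of bounded norm \cite{am,cmm,bach,rr}. Subsampling at all dyadic rates, and refining leverage estimates while halving the regularization, come from spectral sparsification \cite{klmms}; see also \cite{bless}. Our inner product estimate and the clipped version of the Exponentiated Gradient (EG) algorithm \cite{kw} follow \cite{chw,hk}, and sampling by second moments follows \cite{ks}. The obstacle in our setting is that the usual estimates of leverage at scale $\eps$ use about $d_\eps$ attributes at once, which may be far above the budget. We compete with a leverage score sample without identifying it.

\section{Attribute Efficient Ridge Regression}\label{sec:upper}
To see the idea, let $k=1$, and suppose $\Sigma$ has rank $r$ and diagonal entries $1/d$. For each $j$, keep each attribute with probability $2^{-j}$ and multiply it by $2^{j/2}$. Whatever the leverage scores are, the resulting pool contains a leverage score sample. Hence $\w^*$ is represented in the pool by $\tilde O(r)$ coefficients with 2-norm $O(1)$ and 1-norm $\tilde O(\sqrt r)$. Now read members of the pool in proportion to their second moments. Every coordinate of the gradient estimate then has variance $\tilde O(1)$, so a \emph{lasso} algorithm reaches excess risk $\tilde O(\sqrt{r/m})$.

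Two additions are needed. The rescaled attributes can have heavy tails, so we clip them and discard those that clipping changes too much. Also, when $k$ is large, we spend part of the budget on a fixed set of \emph{anchors} that predict the other attributes. Sampling only the residuals lowers the variance from $\tau_0$ to about $\tau_k$.

In describing the algorithm we take $\eps$ to be a power of two. Set
\[
s=\lceil k/2\rceil,\qquad \eps_0=\eps/\ell^3,\qquad J=\lceil\log_2(\ell^2d/k)\rceil,\qquad n=\lfloor m/3\rfloor ,
\]
and note that $J+1\le\ell/2$. If the algorithm runs out of examples, it outputs $0$.

\subsection{Pools, Anchors and Surveys}
A \emph{copy} of attribute $i$ at level $j\in\{0,\dots,J\}$ is a pair $p=(i,j)$. Whenever $p$ appears in a formula, $i$ and $j$ denote its components. Define
\[
z_p=2^{j/2}x_i,\qquad \bar z_p=\clip(z_p,1),\qquad \beta_p=\nd{z_p-\bar z_p}^2 .
\]
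A \emph{pool} is a random set that contains each copy independently with probability $2^{-j}$. For a set $A$ of copies, let $\z_A$ and $\bar\z_A$ be the corresponding vectors. Let $Q_A$ be the matrix with columns $2^{j/2}\ve_i$ for $p\in A$, so that $\z_A=Q_A^T\x$. Let $\vp_A=\bar\z_A$ if $\nm{\bar\z_A}^2\le\ell$, and $\vp_A=0$ otherwise.

The algorithm maintains a scale $\mu\in[\eps,1]$, a set $A$ of at most $k/4$ copies called the anchors, and vectors $\vc_1,\dots,\vc_d\in\R^A$. Writing $\vp=\vp_A$, we define
\[
S=\E[\vp\vp^T],\qquad x_i'=x_i-\ip{\vc_i}{\vp},\qquad \rho_i=\nd{x_i'}^2+\mu\nm{\vc_i}^2,\qquad \alpha_p=2^j\rho_i .
\]
To \emph{survey} a pool, split its copies at level $j$ into batches of size at most $s$. Read each batch, together with the anchors, on $2^j\ell^4/\eps$ fresh examples. The empirical means of $2^j((x_i')^2+\mu\nm{\vc_i}^2)$ and of $(z_p-\bar z_p)^2$ are unbiased estimates $\hat\alpha_p$ and $\hat\beta_p$.

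\subsection{First Phase: Choosing the Anchors}
Fix a partition of the attributes into $\lceil d/s\rceil$ \emph{groups} of size at most $s$. For $\vv\in\R^d$, let $\vv_g$ be $\vv$ with the entries outside group $g$ set to zero. Algorithm~\ref{alg:one} uses $\rho_i/\mu$ as a proxy for the leverage score. It halves $\mu$ for as long as the budget allows.

\begin{algorithm}[h]
\caption{Anchor Selection}\label{alg:one}
\begin{algorithmic}[1]
\STATE $\mu\leftarrow1$, $A\leftarrow\emptyset$
\LOOP
\STATE Read each group, together with the anchors, on its own $\ell^2/\mu$ fresh examples
\STATE Let $\vc_i$ minimize the mean of $(x_i-\ip{\vc}{\vp})^2+\mu\nm{\vc}^2$ over the examples of the group of $i$
\STATE \textbf{if} $\mu=\eps$ \textbf{then return} $\mu,A,(\vc_i)$
\STATE Draw a fresh pool $P$, survey it, and set $t\leftarrow\mu/(2\ell^2)$
\STATE $A'\leftarrow\{p\in P:\ (j=0\text{ or }\hat\alpha_p\le2t)\text{ and }(j=J\text{ or }\hat\alpha_p\ge t/8)\}$
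\STATE \textbf{if} $|A'|>k/4$ \textbf{then return} $\mu,A,(\vc_i)$
\STATE $A\leftarrow A'$, $\mu\leftarrow\mu/2$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Second Phase: Learning the Predictor}
We draw and survey one more pool $P$, the \emph{final pool}, and keep the copies in $F=\{p\in P:\hat\beta_p\le\eps/\ell\}$. Let $T_1$, $T_2$ and $W$ be the sums over $P$ of $\hat\alpha_p$, $\sqrt{\hat\alpha_p}$ and $2^j$. The sampling probabilities and the weights of the copies are
\[
q_p=\frac13\left(\frac{\hat\alpha_p}{T_1}+\frac{\sqrt{\hat\alpha_p}}{T_2}+\frac{2^j}{W}\right),\qquad
\gamma_p^2=(2\hat\alpha_p+3\eps_0)\left(1+\frac1{sq_p}\right).
\]
If $T_1=0$, we take $q_p=2^j/W$.

Next we read the anchors on $n$ fresh examples. Writing $\hat\E$ for the empirical mean, we set $H=\hat\E[\vp\vp^T]+\mu I$, and let $\vb_0$ minimize $\frac12\nm{\vb}_H^2-\langle\vb,\hat\E[y\vp]\rangle$ over $\nm{\vb}\le\ell$.

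Put $r_p=2^{j/2}x_i'$, and for $\vt\in\R^F$ put $C\vt=\sum_p\theta_p2^{j/2}\vc_i$. Our predictors have the form
\[
f_{\vb,\vt}=\ip{\vb}{\vp}+\sum_{p\in F}\theta_pr_p=\ip{\vb-C\vt}{\vp}+\ip{\vt}{\z_F}.
\]
The pair $(\vb,\vt)$ ranges over the convex set $\Theta$ defined by
\begin{equation}\label{eq:Theta}
\nm{\vt}^2\le2,\quad\nm{\vb-C\vt}\le2\ell,\quad\nm{\vb-\vb_0}_H\le5\ell\sqrt\mu,\quad
\sum_{p\in F:\,j<J}\gamma_p|\theta_p|\le R:=\frac{\eps\sqrt n}{\ell^3}.
\end{equation}
Algorithm~\ref{alg:two} optimizes over $\Theta$ in the coordinates
\[
\vu=\big(\mu^{-1/2}H^{1/2}(\vb-\vb_0),\ (\theta_p)_{j=J}\big),\qquad \vo=(\gamma_p\theta_p)_{j<J}.
\]
It represents $\vo$ as $R(\pi^+-\pi^-)$, where $\pi=(\pi^+,\pi^-)$ is a probability vector. Its projection step uses the Bregman divergence of $\nm{\vu}^2/(2\eta_2)+(R/\eta_1)\sum_a(\pi_a\log\pi_a-\pi_a)$.

\begin{algorithm}[h]
\caption{Regression over the Pool\newline Parameters: $\eta_1=1/(\ell^2\sqrt n)$ and $\eta_2=36\ell^2/(\eps n)$}\label{alg:two}
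\begin{algorithmic}[1]
\STATE Initialize $\vu=0$ and $\pi$ uniform
\FOR{each of $n$ fresh examples $(\x,y)$}
\STATE Read the anchors, and one copy $p'$ drawn with probability $\theta_{p'}^2/\nm{\vt}^2$
\STATE $\tilde h\leftarrow\ip{\vb-C\vt}{\vp}+\nm{\vt}^2\bar z_{p'}/\theta_{p'}$ \quad(the last term is $0$ if $\vt=0$)
\STATE Read $s$ copies drawn independently from $q$, and let $n_p$ count the draws of $p$
\STATE Estimate the gradient by $(\tilde h-y)\vp$ in $\vb$ and by $G_p=(\tilde h-y)\,r_p\,n_p/(sq_p)$ in $\theta_p$
\STATE Write this estimate as $(G^u,G^\omega)$ in the coordinates $(\vu,\vo)$
\STATE $\vu\leftarrow\vu-\eta_2G^u$ and $\pi_p^\pm\leftarrow\pi_p^\pm\exp(\mp\eta_1\clip(G^\omega_p,1/\eta_1))$
\STATE Project onto the pairs $(\vu,\pi)$, with $\pi$ a probability vector, that represent points of $\Theta$
\ENDFOR
\STATE Output the average of the $n$ predictors $f_{\vb,\vt}$ at which gradients were estimated
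\end{algorithmic}
\end{algorithm}

No example is read in more than $\lfloor k/4\rfloor+s+1\le k+1$ places. The only inputs are $d$, $k$, $m$ and $\eps$, and every optimization step is an explicit convex program. The output is linear in the attributes and in at most $k/4$ bounded features. For $k\le3$ it is a linear predictor.

\begin{theorem}\label{thm:upper}
There is an absolute constant $c$ with the following property. Assume $\nm{\x}\le1$ and $|y|\le1$ with probability 1. Run the two phases with the accuracy parameter set to the power of two in $(\eps/146,\eps/73]$. If
\[
m\ge\ell^c\,N\big(\lfloor k/\ell^5\rfloor\big),
\]
then the output $f$ satisfies $L(f)\le L(\w^*)+\eps$ with probability at least $3/4$. The same conclusion holds if $m\ge\ell^c\big(d/(k\eps)+(\half+k)/(k\eps^2)\big)$.
\end{theorem}

The first condition is our main result. Since $N(0)\le3d/(k\eps^2)$, it is never worse than the bound of \cite{hk}, up to logarithms. The second condition shows that the same learner also recovers the bound of \cite{ks} without being given the moments, at an additive cost of $d/(k\eps)$.

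\subsubsection{Proof of Theorem~\ref{thm:upper}}
We show that with accuracy parameter $\eps$, a power of two, the excess risk is at most $73\eps$. The theorem follows by rescaling $\eps$ and enlarging $C_0$ and $c$, since $d_{\eps/a}\le a\,d_\eps$ for $a\ge1$.

We use two probabilistic facts. The first is a case of the matrix Bernstein inequality \cite[Theorem 1.4]{tropp}, and the second is Markov's inequality.
\begin{itemize}
\item[(B)] Let $Y$ be a sum of independent positive semidefinite matrices of dimension $d'\le d$. Suppose that each is deterministic or has norm at most $1/\ell$, and that $\nm{\E Y}\le10$. Then $\nm{Y-\E Y}\le\frac14$, except with probability $2d'e^{-\ell/330}$.
\item[(M)] A nonnegative variable is at most $\ell$ times its mean, except with probability $1/\ell$.
\end{itemize}
Both may be applied conditionally. We apply (B) at most $\mathrm{poly}(d,\ell)$ times and (M) at most $O(\log(2/\eps))$ times. For large $C_0$, all applications hold together with probability at least $9/10$. We call this the \emph{good event}, and Lemmas~\ref{lm:pool}--\ref{lm:center} are stated on it. Let $\delta_0=2\ell e^{-\ell/330}$. For large $C_0$, it is smaller than any fixed power of $\eps/(d\ell)$.

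The first lemma collects the properties of pools and surveys.

\begin{lemma}\label{lm:pool}
Every pool $P$ drawn by the algorithm satisfies the following.
\begin{enumerate}
\item $\sum_{p\in P}2^j\le d\ell^2$ and $\Pr_\x[\nm{\bar\z_P}^2>\ell]\le\delta_0$.
\item For all $F\subseteq P$ and $\vt\in\R^F$, we have $\nd{\ip{\vt}{\z_F-\bar\z_F}}^2\le(\ell\max_{p\in F}\beta_p+\eps_0)\nm{\vt}^2$. The same holds with $\vp_F$ in place of $\bar\z_F$.
\item The survey uses $\lesssim d/(k\eps)$ examples. For all $p\in P$, it gives $|\hat\alpha_p-\alpha_p|\le\alpha_p/2+\eps_0$ and $|\hat\beta_p-\beta_p|\le\beta_p/2+\eps_0$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:pool}. The next lemma finds a sparse competitor in the final pool. Approximating $\w^*$ in $\nd{\cdot}$ would not be enough, because $\nabla L(\w^*)$ need not vanish.

\begin{lemma}\label{lm:sparse}
There are a subset $P^*$ of the final pool and a vector $\vt^*\in\R^{P^*}$, depending only on this pool and on $\mathcal D$, such that the following hold for $\vv=Q_{P^*}\vt^*$.
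\begin{enumerate}
\item $\nm{\vt^*}^2\le2$ and $L(\vv)\le L(\w^*)+3\eps$.
\item $\beta_p\le200\eps/\ell^2$ for all $p\in P^*$.
\item The copies of $P^*$ below level $J$ consist of $\lesssim d_\eps$ \emph{regular} copies, which satisfy $2^jM_\eps[i,i]\ge1/(4\ell^2)$, and $\lesssim1$ others.
\item $\nm{\vv}_{M_\eps}^2+\sum_g\nm{\vv_g}_{M_\eps}^2\le5$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:sparse}. The next two lemmas describe the anchors and the center $\vb_0$. From here on $\mu$ is the scale returned by Algorithm~\ref{alg:one}, and $\tau=\mu d_\mu\le1$.

\begin{lemma}\label{lm:anchors}
Algorithm~\ref{alg:one} uses $\lesssim d/(k\eps)$ examples, and its output satisfies the following.
\begin{enumerate}
\item $\rho_i\ge\eps M_\eps[i,i]/20$ for all $i$. Also $\sum_i\rho_i\lesssim\tau$ and $(\sum_i\sqrt{\rho_i})^2\lesssim\half$.
\item $\tr(S(S+\mu I)^{-1})\lesssim d_\mu$.
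\item $\nd{\ip{\vv}{\x'}}^2+\mu\nm{\sum_iv_i\vc_i}^2\le\ell^2\mu$, for the vector $\vv$ of Lemma~\ref{lm:sparse}.
\item Either $\mu=\eps$ or $d_\mu\ge2k/\ell^5$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lm:center}
Let $\vb^\circ$ minimize $L(\ip{\vb}{\vp})$ over $\nm{\vb}\le\ell$. If $n\ge\ell^{c'}(1+d_\eps)/\eps$ for a large enough absolute constant $c'$, then $\frac34(S+\mu I)\preceq H\preceq\frac54(S+\mu I)$ and $\nm{\vb_0-\vb^\circ}_H\le2\ell\sqrt\mu$.
\end{lemma}

The proofs are in Appendices~\ref{app:anchors} and~\ref{app:center}. Finally, the conditional mean of $\tilde h$ given $\x$ is not $f_{\vb,\vt}$ but
\[
h_{\vb,\vt}=\ip{\vb-C\vt}{\vp}+\ip{\vt}{\bar\z_F}.
\]
The last lemma shows that this bias costs only its square.

\begin{lemma}\label{lm:md}
Suppose that at every point of $\Theta$ we have $\nd{f_{\vb,\vt}-h_{\vb,\vt}}^2\le8\eps$, $\max_p\E(G_p^\omega)^2\le\ell^4$ and $\E\nm{G^u}^2\le\eps^2n/(36\ell^2)$. Then the output $f$ of Algorithm~\ref{alg:two} satisfies $\E L(f)\le\min_\Theta L(f_{\vb,\vt})+7\eps$.
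\end{lemma}

The proof is in Appendix~\ref{app:md}. We now combine the lemmas.

\paragraph{The sample size.} Let
\[
N^*=\frac d{k\eps}+\frac{d_\eps}\eps+\frac\tau{\eps^2}+\frac{\min\{\tau d_\eps,\half\}}{k\eps^2}.
\]
We claim that each hypothesis of the theorem gives $n\ge\ell^{c'}N^*$, where $c'$ can be made as large as needed by choosing $c$. For the second hypothesis this follows from $\tau\le1$ and $d_\eps\le1/\eps$.

For the first, let $k'=\lfloor k/\ell^5\rfloor$. If $\mu=\eps$, then $\tau=\eps d_\eps\le\eps k+\tau_{k'}$, so $N^*\le3N(k')$. Otherwise Lemma~\ref{lm:anchors}(d) gives $2k'\le d_\mu\le k'+\tau_{k'}/\mu$, so $\tau\le2\tau_{k'}$. It also gives $d_\eps\ge d_\mu\ge k/\ell^5$, so $\tau\le\ell^5\tau d_\eps/k$. Hence $N^*\lesssim N(k')$, which proves the claim. In particular, Lemma~\ref{lm:center} applies, and the first phase and the final survey use at most $n$ examples together.

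\paragraph{The set $\Theta$ contains a good predictor.} Lemmas~\ref{lm:sparse}(b) and~\ref{lm:pool}(c) give $P^*\subseteq F$, so we may view $\vt^*$ as a vector in $\R^F$. The final pool is independent of the first phase. Given that phase, $T_1$ and $\sum_{p\in P}\alpha_p$ have mean $(J+1)\sum_i\rho_i$, and $T_2$ has mean at most $\sum_{i,j}2^{-j/2}\sqrt{\rho_i}$. By (M) and Lemma~\ref{lm:anchors}(a),
\begin{equation}\label{eq:T}
T_1\lesssim\tau,\qquad\sum_{p\in P}\alpha_p\lesssim\tau,\qquad T_2^2\lesssim\half .
\end{equation}
A regular copy has $\alpha_p\ge\eps/(80\ell^2)\ge4\eps_0$ by Lemma~\ref{lm:anchors}(a), and hence $\hat\alpha_p\ge\eps_0$. For such a copy,
\[
\gamma_p^2\le5\hat\alpha_p+\frac{15}s\min\big\{T_1,\ T_2\sqrt{\hat\alpha_p}\big\}.
\]
Every copy satisfies $\gamma_p^2\le2\hat\alpha_p+6T_1/s+3\eps_0(1+3W/s)\lesssim\tau+\eps d/k$. By the Cauchy-Schwarz inequality, Lemma~\ref{lm:sparse}(c) and \eqref{eq:T},
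\[
\Big(\sum_{p\in P^*:\,j<J}\gamma_p|\theta_p^*|\Big)^2\le2\sum_{p\in P^*:\,j<J}\gamma_p^2\lesssim\eps^2N^*.
\]
So $\vt^*$ satisfies the first and last constraints in \eqref{eq:Theta}.

Let $r^*=\ip{\vv}{\x'}$, so that $\ip{\vv}{\x}=\ip{C\vt^*}{\vp}+r^*$. By Lemma~\ref{lm:anchors}(c), $\nm{C\vt^*}\le\ell$ and $\nd{r^*}\le\ell\sqrt\mu$. Let $\vb^*$ minimize $L(\ip{\vb}{\vp}+r^*)$ over $\nm{\vb}\le\ell$. Then $\nm{\vb^*-C\vt^*}\le2\ell$, and
\begin{equation}\label{eq:comp}
L(f_{\vb^*,\vt^*})\le L(\vv)\le L(\w^*)+3\eps .
\end{equation}
The functions $\ip{\vb^*}{\vp}$ and $\ip{\vb^\circ}{\vp}$ are the projections of $y-r^*$ and of $y$ onto the same closed convex subset of $L^2(\mathcal D)$. Their distance is therefore at most $\nd{r^*}$, and $\nm{\vb^*-\vb^\circ}_H^2\le\frac54(\ell^2\mu+4\ell^2\mu)$. With Lemma~\ref{lm:center} this gives $\nm{\vb^*-\vb_0}_H\le5\ell\sqrt\mu$. Thus $(\vb^*,\vt^*)\in\Theta$.

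\paragraph{The conditions of Lemma~\ref{lm:md} hold.} For $p\in F$, Lemma~\ref{lm:pool}(c) gives $\beta_p\le3\eps/\ell$. The first condition then follows from Lemma~\ref{lm:pool}(b).

At every point of $\Theta$,
\[
\E\big[(\tilde h-y)^2\mid\x,y\big]\le3\big(4\ell^3+2\nm{\bar\z_P}^2+1\big).
\]
This is at most $\ell^4$ outside an event of probability $\delta_0$, and at most $\ell^4d$ always. Comparing $\vc_i$ with $0$ in its defining problem gives $\mu\nm{\vc_i}^2\le1$, so $r_p^2\le2^J(1+\sqrt{\ell/\eps})^2$. The count $n_p$ is independent of $(\x,y,p')$, and $\E(n_p/(sq_p))^2\le1+1/(sq_p)$. By the choice of $\delta_0$,
\[
\E G_p^2\le\ell^4\Big(\alpha_p+\frac{\eps_0}{|P|}\Big)\Big(1+\frac1{sq_p}\Big)\le\ell^4\gamma_p^2 .
\]
Since $G_p^\omega=G_p/\gamma_p$, this is the second condition.

At level $J$ we have $1/(sq_p)\le3W/(s2^J)\le6$. The anchor part of $G^u$ is $(\tilde h-y)\sqrt\mu H^{-1/2}\vp$, and $\mu\nm{\vp}_{H^{-1}}^2\le\ell$. By Lemma~\ref{lm:anchors}(b) and \eqref{eq:T},
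\[
\E\nm{G^u}^2\le\ell^4\Big(\mu\tr(SH^{-1})+7\sum_{p\in P}\alpha_p+8\eps_0\Big)\lesssim\tau+\eps\le\eps^2N^*,
\]
which gives the third condition.

The output $f$ corresponds to a point of $\Theta$, so $L(f)-\min_\Theta L(f_{\vb,\vt})$ is nonnegative. By Lemma~\ref{lm:md} and Markov's inequality, it is at most $70\eps$ with conditional probability at least $9/10$. Together with \eqref{eq:comp}, this gives excess risk at most $73\eps$ with probability at least $0.81$. \qed

\section{Lower Bounds}\label{sec:lower}
Fix any sequence $\lambda_1\ge\dots\ge\lambda_d\ge0$ with sum at most $1$, and define $\tau_j$, $d_\eps$ and $N(j)$ from it. Let $\mathcal P_\lambda$ be the class of distributions with $\nm{\x}\le1$ and $|y|\le1$ whose $j$-th tail sum is at most $\tau_j$ for every $j\ge0$. In other words, for each $j$, some $j$-dimensional subspace approximates $\x$ with mean squared error at most $\tau_j$.

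Let $m^*(k)$ be the least number of examples with which some learner succeeds on all of $\mathcal P_\lambda$. Theorem~\ref{thm:upper} gives $m^*(k)\lesssim N(\lfloor k/\ell^5\rfloor)$. The next theorem is the converse.

\begin{theorem}\label{thm:lower}
If $\eps\le\tau_0/8$, then $m^*(k)\gtrsim N(k\ell^5)$ and $(k+1)\,m^*(k)\gtrsim(d+d_\eps^2)/\eps$.
\end{theorem}

\begin{corollary}\label{cor}
Assume $\eps\le\tau_0/8$.
\begin{enumerate}
\item For the class of distributions of rank at most $r$, where $r\le\min\{d,1/\eps\}$,
\[
m^*(k)=\tilde\Theta\Big(\frac d{k\eps}+\frac r{k\eps^2}\Big)\ \text{ if }k\le\frac r{2\ell^5},\qquad
m^*(k)=\tilde\Theta\Big(\frac d{k\eps}+\frac r\eps\Big)\ \text{ if }k\ge r\ell^5 .
\]
\item Let $\lambda_j\propto j^{-a}$ for a fixed $a>1$, with $\tau_0=1$ and $d\ge2\eps^{-1/a}$. Then for every $k$,
\[
m^*(k)=\tilde\Theta\big(d/(k\eps)+\eps^{-1-1/a}+k^{-a}\eps^{-2-1/a}\big),
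\]
where the hidden factors depend on $a$.
\item For every $\lambda$, $\min_k\,(k+1)\,m^*(k)=\tilde\Theta\big((d+d_\eps^2)/\eps\big)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The class in (a) is $\mathcal P_\lambda$ for $r$ eigenvalues equal to $1/r$. Here $d_\eps=r$ and $\tau_j=\max\{0,1-j/r\}$. In (b), $d_\eps=\Theta(\eps^{-1/a})$ and $\tau_j=O((j+1)^{1-a})$, which is tight for $j\le d/2$. If $k\ell^5>d/2$, the third term is at most $\ell^{5a}$ times the second.

For (c), note that $\lambda_i\ge\eps$ implies $i\le d_\eps$. Therefore
\begin{equation}\label{eq:tail}
\tau_j\le\eps d_\eps\quad\text{for all }j\ge d_\eps .
\end{equation}
If $k=\lceil d_\eps\rceil\ell^5$ is less than $d$, apply Theorem~\ref{thm:upper} with this $k$. Otherwise $d\lesssim d_\eps$, and we may read all the attributes. Then $\tilde O(d/\eps)$ examples suffice, by the $O(d\log m)$ regret of the online Newton step \cite{hak} and averaging.
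\end{proof}

The algorithms of \cite{hk,ks} project onto the unit ball. The next theorem shows that no learner whose output stays in that ball can achieve our bound.

\begin{theorem}\label{thm:proper}
Let $\eps\le1/4000$ and $2k\ell\le d$. A proper learner that succeeds on all distributions with $\nm{\x}\le1$, $|y|\le1$ and rank at most $k\ell+1$ needs $m\gtrsim d/(k\eps^2)$ examples.
\end{theorem}

\subsection{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:proper}}
We hide the signal behind noise that has low rank but cannot be cancelled using $k+1$ attributes. The following lemma is Assouad's method \cite{tsy}, applied to adaptive queries. It is proved in Appendix~\ref{app:info}.

\begin{lemma}\label{lm:info}
Let $\Gamma\in\R^{n\times n}$ be positive semidefinite, and suppose that each principal submatrix of size at most $k+1$ has all eigenvalues at least $\gamma>0$. Let $\vu_1,\dots,\vu_q$ be orthonormal, and for $\sigma\in\{\pm1\}^q$ let $\vt_\sigma=q^{-1/2}\sum_a\sigma_a\vu_a$. Let $y$ be a uniform sign and $\x\sim\mathcal N(y\kappa\vt_\sigma,\Gamma)$. Suppose that for every $\sigma$, a learner with $m$ examples estimates $\sigma$ with an expected fraction of errors at most $0.4$. Then
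\[
m\ge\frac{q^2\gamma}{25\,\kappa^2\min\{k+1,n\}}.
\]
\end{lemma}

\paragraph{The construction.} In this section $n\le d$ is the number of active attributes, and the others are zero. Let $r=k\ell$, $\kappa=200\eps$ and $q=\lceil n/2\rceil$. Random sign matrices with $r=\Omega(k\log(2n))$ have the restricted isometry property of order $k+1$ \cite{bddw}. So for $n\ge2r$ there is $U\in\{\pm1\}^{n\times r}$ such that each principal submatrix of $UU^T/r$ of size at most $k+1$ has all eigenvalues at least $\frac12$. Let
\[
\Gamma=\kappa_0I+\frac{\nu}{nr}UU^T,\qquad\gamma=\kappa_0+\frac\nu{2n},
\]
and choose the $\vu_a$ in the kernel of $U^T$. When $\nu=0$ we need no $U$, and any $n\ge1$ and any orthonormal vectors will do.

Our parameters will satisfy $\tr\Gamma\le201/\ell^2$ and $\kappa\le\frac12$. For $\vec g\sim\mathcal N(0,\Gamma)$, Jensen's inequality gives $\E\exp(\nm{\vec g}^2/(4\tr\Gamma))\le\sqrt2$. Hence $\Pr[\nm{\x}>1]\le e^{-\ell}$. The hard distributions replace $\x$ by $0$ when $\nm{\x}>1$.

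We may assume $m\le3d/\eps^2$, since otherwise there is nothing to prove. The replacement then affects the training set with probability at most $0.01$. It changes the risk of a $[-1,1]$-valued function, or of a linear predictor of norm at most $1$, by $O(e^{-\ell/2})$. Clipping a predictor to $[-1,1]$ does not increase its risk. So a successful learner, run on the Gaussian data, yields
\begin{equation}\label{eq:succ}
L(f)\le L(\vt_\sigma)+2\eps\quad\text{with probability at least }0.74,
\end{equation}
where $L$ is now the Gaussian risk. To apply Lemma~\ref{lm:info}, it suffices to recover a $0.9$ fraction of the signs from any such $f$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We start with the term $d/(k\eps)$. Choose an index $i$ and a sign $\sigma$ uniformly. Let $y$ be a uniform sign, and let $\x=\sigma y\ve_i$ with probability $8\eps$ and $\x=0$ otherwise. This distribution has rank one and lies in $\mathcal P_\lambda$. A predictor with $\sigma f(\ve_i)\le0$ has excess risk at least $2\eps$. Couple the learner with a run in which every attribute it reads is zero. That run is independent of $(i,\sigma)$, and the two runs differ with probability at most $8\eps(k+1)m/d$. Success requires $\frac12-8\eps(k+1)m/d\le\frac14$, so
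\begin{equation}\label{eq:lb1}
(k+1)m\ge d/(32\eps).
\end{equation}

Next let $n=\lfloor d_\eps/\ell^2\rfloor$, and suppose $n\ge1$. Then $\eps\le\ell^{-2}$, so $\kappa$ is small. Take $\kappa_0=\kappa$. Take $\nu=\tau_r/\ell^2$ if $n\ge2r$, and $\nu=0$ otherwise. Since $\eps d_\eps\le1$, we have $\tr\Gamma\le201/\ell^2$.

The second moment matrix is at most $2\kappa I+\nu UU^T/(nr)$. For $j\ge n$ its $j$-th tail sum is zero. For $j<n$ the tail sum is at most $2\kappa n+\nu\mathbf 1[j<r]$, which is at most $\tau_j$ because $\tau_j\ge\eps(d_\eps-j)\ge\eps d_\eps/2$. So the hard distributions lie in $\mathcal P_\lambda$.

Let $g=\ip{\vt_\sigma}{\x}$. Since $\Gamma\vt_\sigma=\kappa\vt_\sigma$, we have $\E[y\mid\x]=\tanh g$, and the density of $\x$ relative to $P_0=\mathcal N(0,\Gamma)$ is $e^{-\kappa/2}\cosh g\ge\frac12$. Under both laws, $\E(g-\tanh g)^2\le\E g^6/9=O(\kappa^3)$. Thus \eqref{eq:succ} gives $\E(f-\tanh g)^2\le4\eps+O(\kappa^3)$, and
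\[
\E_{P_0}(f-g)^2\le16\eps+O(\kappa^3)\le\kappa/10 .
\]
The functions $\ip{\vu_a}{\x}/\sqrt\kappa$ are orthonormal under $P_0$, and the coefficients of $g$ are $\sigma_a\sqrt{\kappa/q}$. By Bessel's inequality, the coefficients of $f$ have the correct sign for at least $0.9q$ indices. Lemma~\ref{lm:info} gives
\begin{equation}\label{eq:lb2}
m\,\min\{k+1,n\}\ge\frac{n^2}{100\kappa}+\frac{n\nu}{200\kappa^2}.
\end{equation}

Hence $m\gtrsim d_\eps/\eps$ and $(k+1)m\gtrsim d_\eps^2/\eps$. If $n=0$, then $d_\eps<\ell^2$, and these two bounds follow from \eqref{eq:lb1}. If $n\ge2r$, then \eqref{eq:lb2} also gives $m\gtrsim d_\eps\tau_r/(k\eps^2)$, and $\tau_r\ge\tau_{k\ell^5}$. If $n<2r$, then $d_\eps\le k\ell^5$. In that case \eqref{eq:tail} shows that the third term of $N(k\ell^5)$ is at most $\ell^5d_\eps/\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proper}]
Take $n=d$, $\kappa_0=0$ and $\nu=\ell^{-2}$. The rank is at most $r+1$. We have $L(\vt_\sigma)=\frac12(1-\kappa)^2$ and $L(\w)\ge\frac12-\kappa\ip{\vt_\sigma}{\w}$. If $\nm{\w}\le1$ and $\w$ satisfies \eqref{eq:succ}, then
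\[
\nm{\w-\vt_\sigma}^2\le2-2\ip{\vt_\sigma}{\w}\le\kappa+4\eps/\kappa\le0.1 .
\]
So $\ip{\w}{\vu_a}$ has the sign $\sigma_a$ for at least $0.9q$ indices. Apply Lemma~\ref{lm:info} with $\gamma=1/(2d\ell^2)$.
\end{proof}

\section{Summary and Extensions}\label{sec:summary}
We determined, up to polylogarithmic factors in the sample size and in the budget, how the cost of attribute efficient ridge regression depends on the spectrum of the data. The three terms have separate sources. The learner pays $d/(k\eps)$ to find the relevant attributes, $d_\eps/\eps$ as it would with full information, and $d_\eps\tau_k/(k\eps^2)$ for the variance that $k$ attributes cannot explain.

Several questions remain. The powers of the logarithm are large, and we make no claim about practical performance. Because of the logarithms in the index of $\tau$, the bounds leave a gap near a sharp drop in the spectrum, such as at $k\approx r$ in Corollary~\ref{cor}(a). Our guarantee holds with constant probability, and we have not obtained a logarithmic dependence on the confidence. We also do not know whether the optimal rate for large $k$ can be reached with an exactly linear output, or whether it extends to adversarial data.

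\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lm:pool}}\label{app:pool}
(a) The sum $\sum_{p\in P}2^j$ has mean $d(J+1)$, and we apply (M). For fixed $\x$, $\nm{\bar\z_P}^2$ is a sum of independent variables in $[0,1]$, with mean at most $(J+1)\nm{\x}^2\le\ell/2$. Dividing by $\ell$ and applying (B) shows that it exceeds $\ell$ with probability at most $2e^{-\ell/330}$. Average over $\x$, and apply (M) to $\Pr_\x[\nm{\bar\z_P}^2>\ell]$.

(b) If $\nm{\bar\z_P}^2\le\ell$, then $\vp_F=\bar\z_F$ and at most $\ell$ copies are clipped. The Cauchy-Schwarz inequality gives $\ip{\vt}{\z_F-\bar\z_F}^2\le\ell\sum_p\theta_p^2(z_p-\bar z_p)^2$. For every $\x$, both $\z_F-\bar\z_F$ and $\z_F-\vp_F$ have squared norm at most $\nm{\z_P}^2\le2^{J+1}$. The claim follows because $2^{J+1}\delta_0\le\eps_0$.

(c) By (a), the survey uses at most $(d\ell^2/s+2^{J+1})\ell^4/\eps\lesssim d/(k\eps)$ examples. Consider $n'$ i.i.d.\ variables in $[0,b]$, with mean $a$ and empirical mean $\hat a$. Dividing them by $n'a+b\ell$ and applying (B) gives
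\[
|\hat a-a|\le\tfrac14(a+b\ell/n').
\]
Here $n'=2^j\ell^4/\eps$. For $\beta_p$ take $b=2^j$, so that $b\ell/n'=\eps_0$. For $\alpha_p$ take $b=2^j(2+3\ell\nm{\vc_i}^2)$. Since $\nm{\vc_i}^2\le\rho_i/\eps$, we get $b\ell/n'\le2\eps_0+\alpha_p$. \qed

\subsection{Proof of Lemma~\ref{lm:sparse}}\label{app:sparse}
We first give two deterministic lemmas, which are also used in the next subsection. The first is a standard property of leverage score sampling.

\begin{lemma}\label{lm:embed}
Let $K$ be positive semidefinite, $M=K(K+\mu I)^{-1}$ and $Y_A=M^{1/2}Q_AQ_A^TM^{1/2}$. Then $\nm{Q_A\vc}_M^2\le\nm{Y_A}\nm{\vc}^2$ for all $\vc$. If $Y_A\succeq M-\frac12I$, then for all $\vu$,
\[
\min_\vc\ \nm{\vu-Q_A\vc}_K^2+\mu\nm{\vc}^2\le2\mu\nm{\vu}_M^2 .
\]
\end{lemma}
\begin{proof}
The first claim holds since $\nm{M^{1/2}Q_A}^2=\nm{Y_A}$. By the formula for the optimal value of ridge regression, the minimum equals
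\[
\mu\,\vu^TK^{1/2}\big(K^{1/2}Q_AQ_A^TK^{1/2}+\mu I\big)^{-1}K^{1/2}\vu=\mu\,\vu^TM^{1/2}(Y_A+I-M)^{-1}M^{1/2}\vu .
\]
Now use $Y_A+I-M\succeq\frac12I$.
\end{proof}

Note that $Y_A$ is a sum of rank-one terms, one for each $p\in A$, of norm $2^jM[i,i]$. Call a copy \emph{$\mu$-tame} if $j=0$ or $2^jM_\mu[i,i]\le100/\ell^2$.

\begin{lemma}\label{lm:tame}
Every $\mu$-tame copy has $\beta_p\le200\mu/\ell^2$. If $A$ consists of $\mu$-tame copies and $S=\E[\vp_A\vp_A^T]$, then $\tr(S(S+\mu I)^{-1})\le d_\mu+2\sum_{p\in A}2^jM_\mu[i,i]$.
\end{lemma}
\begin{proof}
Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $\mu$. It has rank at most $d_\mu$, and satisfies $\Pi\preceq2M_\mu$ and $(I-\Pi)\Sigma\preceq2\mu M_\mu$. Let $z_p^\circ=2^{j/2}(\Pi\x)_i$. Then
\[
\nd{z_p-z_p^\circ}^2\le2\mu\,2^jM_\mu[i,i].
\]
Since $(\Pi\x)_i^2\le\Pi[i,i]\le\min\{1,2M_\mu[i,i]\}$, a tame copy has $|z_p^\circ|\le1$. Hence both $|z_p-\bar z_p|$ and $|\bar z_p-z_p^\circ|$ are at most $|z_p-z_p^\circ|$. This proves the first claim for $j>0$, and $\beta_p=0$ for $j=0$.

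The vector $\z_A^\circ$ lies in a fixed subspace $V$ of dimension at most $d_\mu$. Since $\vp_A$ is either $\bar\z_A$ or $0$, its distance from $V$ is at most $\nm{\bar\z_A-\z_A^\circ}$. The eigenvalues of $S$ after the first $\dim V$ therefore sum to at most $\E\nm{\bar\z_A-\z_A^\circ}^2$. This gives the second claim.
\end{proof}

We now prove Lemma~\ref{lm:sparse}. Let $\vec g=\nabla L(\w^*)$, $K=\Sigma+\vec g\vec g^T/\eps$ and $M=K(K+\eps I)^{-1}$. The difference
\[
\Delta=M-M_\eps=\eps\big((\Sigma+\eps I)^{-1}-(K+\eps I)^{-1}\big)
\]
is positive semidefinite, with rank and norm at most $1$. So $\tr\Delta\le1$.

Let $j(i)$ be the largest $j\le J$ with $2^jM[i,i]\le\ell^{-2}$, or $0$ if there is none. Let $P^*$ consist of the copies $(i,j(i))$ that belong to the final pool. They are $\eps$-tame, which proves (b).

We have $\E Y_{P^*}=M$, and copies at level $0$ are always present. So (B) gives $\nm{Y_{P^*}-M}\le\frac14$. By Lemma~\ref{lm:embed}, there is $\vt^*$ such that $\vv=Q_{P^*}\vt^*$ satisfies
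\[
\nm{\vv-\w^*}_\Sigma^2+\ip{\vec g}{\vv-\w^*}^2/\eps+\eps\nm{\vt^*}^2\le2\eps .
\]
Since $L(\vv)-L(\w^*)=\ip{\vec g}{\vv-\w^*}+\frac12\nm{\vv-\w^*}_\Sigma^2$, this proves (a). For (d), apply the first part of Lemma~\ref{lm:embed} to $\vt^*$ and to its restriction to each group, using $\nm{Y_{P^*}}\le\frac54$ and $M_\eps\preceq M$.

For (c), note that $j(i)<J$ implies $2^{-j(i)}\le2\ell^2M[i,i]$. Call such a copy regular if $M_\eps[i,i]\ge\Delta[i,i]$. A regular copy has $2^{-j(i)}\le4\ell^2M_\eps[i,i]$, and any other has $2^{-j(i)}\le4\ell^2\Delta[i,i]$. The expected numbers of the two kinds in the pool are thus at most $4\ell^2d_\eps$ and $4\ell^2$. Apply (M). \qed

\subsection{Proof of Lemma~\ref{lm:anchors}}\label{app:anchors}
We condition on the final pool, which fixes $\vv$ and does not affect Algorithm~\ref{alg:one}. In this proof $\mu$ is the scale of the current round. Let
\[
\Phi_\vu(\vc)=\nd{\ip{\vu}{\x}-\ip{\vc}{\vp}}^2+\mu\nm{\vc}^2 ,
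\]
so that $\rho_i=\Phi_{\ve_i}(\vc_i)$. We show by induction that at the start of each round,
\begin{equation}\label{eq:inv}
\frac{\mu}{20}\nm{\vu}_{M_\mu}^2\le\min_\vc\Phi_\vu(\vc)\le6\mu\nm{\vu}_{M_\mu}^2\ \text{ for all }\vu,\qquad
\tr(S(S+\mu I)^{-1})\le2\ell^2d_\mu .
\end{equation}
In the first round $A$ is empty, and \eqref{eq:inv} follows from $M_1\preceq\Sigma\preceq2M_1$.

\paragraph{The regression step.} Assume \eqref{eq:inv}. Consider the examples of one group, and let $\hat S$ and $\hat\Phi_\vu$ be the empirical versions of $S$ and $\Phi_\vu$. Since $\nm{\vp}_{(S+\mu I)^{-1}}^2\le\ell/\mu$, we may apply (B) after whitening by $S+\mu I$. It gives the event
\[
\mathcal E=\big\{\hat S+\mu I\succeq\tfrac12(S+\mu I)\big\}.
\]
For the analysis, define the minimizer $\hat\vc(\vu)$ of $\hat\Phi_\vu$ for every $\vu\in\R^d$, whether or not the needed attributes were read. It is linear in $\vu$. Let $\vc^\circ$ minimize $\Phi_\vu$. On $\mathcal E$,
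\[
\Phi_\vu(\hat\vc)-\Phi_\vu(\vc^\circ)=\nm{\hat\vc-\vc^\circ}_{S+\mu I}^2\le2\nm{\hat\vc-\vc^\circ}_{\hat S+\mu I}^2\le2\hat\Phi_\vu(\vc^\circ).
\]
Define a random linear map into the Hilbert space $L^2(\mathcal D)\oplus\R^A$ by
\[
\mathcal R(\vu)=\mathbf 1_{\mathcal E}\cdot\big(\ip{\vu}{\x}-\ip{\hat\vc(\vu)}{\vp},\ \sqrt\mu\,\hat\vc(\vu)\big).
\]
Then $\E\nm{\mathcal R(\vu)}^2\le3\Phi_\vu(\vc^\circ)\le18\mu\nm{\vu}_{M_\mu}^2$. The groups give i.i.d.\ copies $\mathcal R_g$ of this map.

On the good event, $\rho_i=\nm{\mathcal R_g(\ve_i)}^2$ for the group $g$ of $i$. By (M), Jensen's inequality and \eqref{eq:mono},
\begin{equation}\label{eq:rho}
\sum_i\rho_i\le18\ell\mu d_\mu,\qquad\sum_i\sqrt{\rho_i}\le5\ell\sum_i\sqrt{\Sigma[i,i]} .
\end{equation}
Also, \eqref{eq:inv} and \eqref{eq:mono} give
\begin{equation}\label{eq:over}
\mu'M_{\mu'}[i,i]\le20\rho_i\quad\text{for all }\mu'\le\mu .
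\end{equation}
By linearity, $\sum_g\mathcal R_g(\vv_g)$ has mean $\E\mathcal R(\vv)$. By independence and Lemma~\ref{lm:sparse}(d),
\[
\E\Big\|\sum_g\mathcal R_g(\vv_g)\Big\|^2\le\E\nm{\mathcal R(\vv)}^2+\sum_g\E\nm{\mathcal R(\vv_g)}^2\le90\mu .
\]
On the good event, this sum equals $(\ip{\vv}{\x'},\sqrt\mu\sum_iv_i\vc_i)$, and we apply (M). Thus (a), (b) and (c) hold in every round that satisfies \eqref{eq:inv}.

\paragraph{The selection step.} Let $\mu'=\mu/2\ge\eps$, so that $t=\mu'/\ell^2$ and $\eps_0\le t/16$. The \emph{ideal} copy of attribute $i$ is at the largest level $j\le J$ with $2^j\rho_i\le t$, or at level $0$ if there is none. Call a copy \emph{admissible} if
\[
(j=0\text{ or }\alpha_p\le5t)\quad\text{and}\quad(j=J\text{ or }\alpha_p\ge t/24).
\]
Both notions are fixed before the pool is drawn. Let $A_-$ and $A_+$ be the sets of ideal and of admissible copies in the pool. Lemma~\ref{lm:pool}(c) gives $A_-\subseteq A'\subseteq A_+$.

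By \eqref{eq:over}, admissible copies are $\mu'$-tame. Each attribute has one ideal copy, which is admissible, and at most nine admissible copies. Use the notation of Lemma~\ref{lm:embed} with $K=\Sigma$ and scale $\mu'$. Then $\E Y_{A_-}=M_{\mu'}$ and $\E Y_{A_+}\preceq9M_{\mu'}$. Applying (B) to both gives
\[
M_{\mu'}-\tfrac14I\preceq Y_{A'}\preceq10I .
\]
Lemmas~\ref{lm:tame} and~\ref{lm:pool}(b) give $\nd{\ip{\vc}{\z_{A'}-\vp_{A'}}}^2\le\mu'\nm{\vc}^2$ for all $\vc$.

We now check \eqref{eq:inv} for $A'$ and $\mu'$. The new objective is at most $2\nm{\vu-Q_{A'}\vc}_\Sigma^2+3\mu'\nm{\vc}^2$, so Lemma~\ref{lm:embed} gives the upper bound. For the lower bound, $M_{\mu'}\preceq\Sigma/\mu'$ implies that for all $\vc$,
\[
\nm{\vu}_{M_{\mu'}}\le\nm{Q_{A'}\vc}_{M_{\mu'}}+\frac{\nm{\vu-Q_{A'}\vc}_\Sigma}{\sqrt{\mu'}}
\le(\sqrt{10}+1)\nm{\vc}+\frac{\nd{\ip{\vu}{\x}-\ip{\vc}{\vp_{A'}}}}{\sqrt{\mu'}} .
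\]
Square this, and use the Cauchy-Schwarz inequality with $(\sqrt{10}+1)^2+1\le20$. For the trace, $\sum_{p\in P}2^jM_{\mu'}[i,i]$ has mean at most $(J+1)d_{\mu'}$, and we apply (M) and Lemma~\ref{lm:tame}. This completes the induction.

\paragraph{Stopping.} The expected size of $A_+$ is at most $d2^{-J}+48\sum_i\rho_i/t$. By (M) and \eqref{eq:rho},
\[
|A'|\le k/\ell+1728\,\ell^4d_\mu .
\]
If $|A'|>k/4$, this forces $d_\mu\ge2k/\ell^5$, which proves (d). There are at most $\ell$ rounds. Each uses $\lceil d/s\rceil\ell^2/\mu$ examples for regression and at most one survey, so the total is $\lesssim d/(k\eps)$. \qed

\subsection{Proof of Lemma~\ref{lm:center}}\label{app:center}
Since $n\ge\ell^2/\mu$, the bounds on $H$ follow from (B) as in the regression step. Let $\boldsymbol\xi=(\hat\E-\E)[(y-\ip{\vb^\circ}{\vp})\vp]$. Adding the first-order optimality conditions of $\vb_0$ and $\vb^\circ$ gives
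\[
\nm{\vb_0-\vb^\circ}_H^2\le\ip{\boldsymbol\xi-\mu\vb^\circ}{\vb_0-\vb^\circ}.
\]
Since $H\succeq\mu I$, it follows that $\nm{\vb_0-\vb^\circ}_H\le\nm{\boldsymbol\xi}_{H^{-1}}+\ell\sqrt\mu$. By Lemma~\ref{lm:anchors}(b),
\[
\E\nm{\boldsymbol\xi}_{(S+\mu I)^{-1}}^2\le\frac{(1+\ell^{3/2})^2}{n}\tr(S(S+\mu I)^{-1})\lesssim\frac{d_\eps}n .
\]
By (M) and the assumption on $n$, we get $\nm{\boldsymbol\xi}_{H^{-1}}^2\le\eps\le\mu$. \qed

\subsection{Proof of Lemma~\ref{lm:md}}\label{app:md}
Let $f'$, with coordinates $(\vu',\vo')$, minimize $L$ over $\Theta$. Let $f_t$, $h_t$, $\vu_t$ and $\vo_t$ correspond to the $t$-th iterate. Taking expectations over a fresh example and the sampling in step $t$,
\begin{align*}
L(f_t)-L(f')&=\E[(f_t-y)(f_t-f')]-\tfrac12\nd{f_t-f'}^2\\
&\le\E[(h_t-y)(f_t-f')]+\tfrac12\nd{f_t-h_t}^2\\
&\le\E\big[\ip{G^u}{\vu_t-\vu'}+\ip{G^\omega}{\vo_t-\vo'}\big]+4\eps .
\end{align*}
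Let $\bar G$ be the clipped version of $G^\omega$. We have $|G_p^\omega-\bar G_p|\le\eta_1(G_p^\omega)^2/4$ and $\nm{\vo_t-\vo'}_1\le2R$. So replacing $G^\omega$ by $\bar G$ changes the right side by at most $R\eta_1\ell^4/2$.

Let $D_t$ be the Bregman divergence from a fixed representation of $(\vu',\vo')$ to the $t$-th iterate. The three-point identity, the Pythagorean inequality for Bregman projections, and the bound $e^a\le1+a+a^2$ for $|a|\le1$ give
\[
\ip{G^u}{\vu_t-\vu'}+\ip{\bar G}{\vo_t-\vo'}\le D_t-D_{t+1}+\frac{\eta_2}2\nm{G^u}^2+R\eta_1\sum_p(\pi_p^++\pi_p^-)\bar G_p^2 .
\]
By \eqref{eq:Theta}, $\nm{\vu'}\le6\ell$. Also $\log(2|F|)\le\ell$. Hence $D_1\le18\ell^2/\eta_2+R\ell/\eta_1$. Summing over $t$, taking expectations and using the convexity of $L$,
\[
\E L(f)-L(f')\le4\eps+\frac{18\ell^2}{\eta_2n}+\frac{\eta_2\eps^2n}{72\ell^2}+R\Big(\frac\ell{\eta_1n}+2\eta_1\ell^4\Big)\le4\eps+\frac\eps2+\frac\eps2+2\eps .
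\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lm:info}}\label{app:info}
Let $P_\sigma$ be the law of everything the learner sees, including its own random choices. Let $\sigma^a$ be $\sigma$ with entry $a$ flipped. Given $y$, this flip shifts the mean of $\x$ by $\boldsymbol\delta=\pm2\kappa\vu_a/\sqrt q$.

Suppose the learner has read a set $T$ of active attributes of the current example, and now reads an active attribute $i\notin T$. The two conditional laws of $x_i$ are Gaussian with the same variance. Their KL divergence is
\[
\frac{(\delta_i-\Gamma_{iT}\Gamma_{TT}^{-1}\boldsymbol\delta_T)^2}{2(\Gamma_{ii}-\Gamma_{iT}\Gamma_{TT}^{-1}\Gamma_{Ti})}.
\]
By the block inverse formula, this is the increase in $\frac12\boldsymbol\delta_T^{T}\Gamma_{TT}^{-1}\boldsymbol\delta_T$ when $i$ is added to $T$. The terms therefore telescope along any sequence of queries. Let $T_t$ be the set of active attributes read in example $t$. The chain rule gives
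\[
\mathrm{KL}(P_\sigma\,\|\,P_{\sigma^a})\le\frac{2\kappa^2}{q\gamma}\,\E_\sigma\sum_{t=1}^m\sum_{i\in T_t}u_{a,i}^2 .
\]
Since $\sum_au_{a,i}^2\le1$, the average over $a$ is at most $2\kappa^2m\min\{k+1,n\}/(q^2\gamma)$.

For uniform $\sigma$, the expected fraction of errors is at least $\frac12(1-\bar\delta)$, where $\bar\delta$ is the total variation distance between $P_\sigma$ and $P_{\sigma^a}$, averaged over $\sigma$ and $a$. So $\bar\delta\ge0.2$. By the inequalities of Pinsker and Jensen, the average KL divergence is at least $0.08$. Comparing the two bounds proves the lemma. \qed

\end{document}
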